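\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newcommand*{\vect}[1]{\bm{#1}}
\newcommand*{\lam}{\bm{\lambda}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\X}{\mathcal{X}}
\newcommand*{\T}{\mathcal{T}}
\newcommand*{\F}{\mathcal{F}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Short Proof of Consistency for the Multi-Objective Knowledge Gradient with Decoupled Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Consistency for C-MOKG}
\institute{}
\maketitle

\begin{abstract}
The cost-weighted multi-objective knowledge gradient decides both where to sample and which of several expensive objectives to evaluate. Buckingham, Rojas Gonzalez and Branke showed that, on any compact search space, its recommendations become optimal for every linear utility function. We give a short, self-contained proof of their theorem. The knowledge gradient of the chosen sample is controlled by the drop in posterior variance which that sample causes. This bound does not involve the scalarization weights, so a single argument covers both random scalarizations and expectation over scalarizations, and no residual uncertainty supermartingale is needed. The proof also gives convergence uniformly over all linear utilities, under a weaker assumption on the weights.
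\end{abstract}

\section{Introduction}
\label{sec:introduction}

Bayesian optimization models an expensive objective with a Gaussian process (GP) and picks each sample by maximizing an acquisition function. The knowledge gradient \cite{frazier2009kg} scores a sample by how much it is expected to raise the maximum of the posterior mean. As this rule looks only one step ahead, it is natural to ask whether it is \emph{consistent}, that is, whether the value of the recommended solution tends to the optimal value.

Buckingham, Rojas Gonzalez and Branke \cite{buckingham2023} study several objectives which can be evaluated separately and at different costs. Their \emph{cost-weighted multi-objective knowledge gradient} (C-MOKG) combines the objectives with a weight vector, which is either redrawn at every step or averaged out. Their main theorem states that both policies are consistent for all weight vectors.

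Much of their proof is spent showing that the acquisition function becomes small. They introduce a residual uncertainty and prove that it is finite, dominates the knowledge gradient, is a supermartingale and is Lipschitz in the weights. Each policy then needs its own theorem. Random scalarizations are the harder case, because the quantity being reduced changes at every step, and are treated with a telescoping sum and a correction term along a random subsequence.

In this paper we show that all of this can be left out. We make three contributions:
\begin{enumerate}
    \item We replace the supermartingale argument, for both policies at once, with the single inequality~\eqref{eq:key}.
    \item We give a complete proof of the theorem, allowing correlated objectives, degenerate kernels, noise-free observations and inexact maximization. Beyond elementary probability, it uses only the Gaussian conditioning formula, Fernique's theorem and L\'evy's upward theorem for real random variables.
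    \item We obtain from the same proof that the regret tends to zero uniformly in the weight vector, and that the weights used for sampling need neither be independent nor cover the simplex.
\end{enumerate}

\paragraph{Related Work}
Frazier et al.\ \cite{frazier2009kg} prove consistency of the knowledge gradient on finite search spaces, and we use their representation~\eqref{eq:G}. Bect et al.\ \cite{bect2019} treat a single continuous GP on a compact space within a general supermartingale theory of sequential design. Their approach is the basis of \cite{buckingham2023}, and has also been extended to two-stage problems \cite{buckingham2024} and to excursion sets of vector-valued GPs \cite{stange2023}.

We retain the outline of the last part of the proofs in \cite{bect2019,buckingham2023}: the posterior converges uniformly, a vanishing knowledge gradient makes the limiting covariance constant, and the objectives are then known up to additive constants. The lower bound in Lemma~\ref{lem:bounds} is a quantitative form of their comparison between the recommended point and one competitor. Proposition~\ref{prop:uniform} appears in both papers and is an instance of martingale convergence in Banach spaces \cite{pisier2016}; we include a direct proof along standard lines.

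The idea of bounding the knowledge gradient from above at the sampled points is also not new. Scott et al.\ \cite{scott2011} and Ding et al.\ \cite{ding2022} do so for related policies with noisy observations, by showing that the posterior variance vanishes near an accumulation point of the samples. We use the one-step \emph{decrease} in variance instead, which requires neither noise nor an accumulation point.

\section{Problem definition}
\label{sec:problem}

Let \(\X \subset \mathbb{R}^D\) be non-empty and compact, and let \(\T = \X \times \{1, \dots, M\}\). We regard the \(M\) objectives as one function on \(\T\) by writing \(f(\vect{x}, m) = f_m(\vect{x})\). As in \cite{buckingham2023}, \(f\) is a GP with continuous sample paths whose mean and covariance functions are continuous and known.

A \emph{query} \(q = (\vect{x}, m) \in \T\) has cost \(c_q = c_m > 0\) and noise level \(\sigma_q = \sigma_m \geq 0\). The \(n\)th query \(q_n\) returns
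\[
    y_n = f(q_n) + \sigma_{q_n} \xi_n,
\]
where the \(\xi_n\) are standard normal variables, independent of each other and of \(f\). Let \(\F_0\) be generated by the algorithm's own random choices, including any random weights; it is independent of \((f, \xi_1, \xi_2, \dots)\). Let \(\F_n\) be generated by \(\F_0\) and \(y_1, \dots, y_n\), and \(\F_\infty\) by all the \(\F_n\). The query \(q_{n+1}\) is \(\F_n\)-measurable, and \(\E_n\) denotes expectation given \(\F_n\).

For a continuous function \(g\) on a compact set, write \(\|g\| = \max |g|\) and \(\osc g = \max g - \min g\). Let \(\Lambda \subset \mathbb{R}^M\) be the standard simplex, with vertices \(\vect{e}_1, \dots, \vect{e}_M\). For \(\lam \in \Lambda\), the scalarization of a continuous function \(g\) on \(\T\) is
\[
    (\lam \cdot g)(\vect{x}) = \sum_{m=1}^M \lambda_m\, g(\vect{x}, m),
    \qquad\text{so that}\qquad
    \|\lam \cdot g\| \leq \|g\|.
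\]
After \(n\) samples, the recommendation for weights \(\lam\) is any random variable \(\vect{x}_{n,\lam}^* \in \argmax_{\vect{x} \in \X} \E_n[(\lam \cdot f)(\vect{x})]\). We wish to show that its \emph{regret}
\begin{equation} \label{eq:regret}
    r_n(\lam) = \max_{\vect{x} \in \X}\, (\lam \cdot f)(\vect{x}) - (\lam \cdot f)(\vect{x}_{n,\lam}^*) \geq 0
\end{equation}
tends to zero.

\section{Background}
\label{sec:background}

\paragraph{Gaussian Processes}
Given \(\F_n\), the process \(f\) is Gaussian with a continuous mean \(\mu_n\) and covariance \(k_n\), even though the queries are adaptive \cite[Section~2.3]{bect2019}. For \(q, t \in \T\), put
\[
    s_n(q) = \sqrt{k_n(q, q) + \sigma_q^2},
    \qquad
    b_n^q(t) = \frac{k_n(t, q)}{s_n(q)}.
\]
If \(s_n(q) = 0\) then \(k_n(\cdot, q) = 0\) by Cauchy-Schwarz, and we set \(b_n^q = 0\). By the Gaussian conditioning formula, an observation at \(q\) would change the mean to \(\mu_n + Z b_n^q\), where \(Z\) is standard normal given \(\F_n\). The observation actually made changes the covariance to
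\begin{equation} \label{eq:update}
    k_{n+1}(t, t') = k_n(t, t') - b_n^{q_{n+1}}(t)\, b_n^{q_{n+1}}(t').
\end{equation}

We need two further classical facts. Fernique's theorem \cite{fernique1970} implies that \(\E\|f\|^2 < \infty\) for a GP with continuous paths on a compact metric space. L\'evy's upward theorem \cite[Theorem~14.2]{williams1991} states that \(\E_n[Y] \to \E_\infty[Y]\) almost surely for every integrable real random variable \(Y\).

\paragraph{Cost-Weighted Multi-Objective Knowledge Gradient (C-MOKG)}
For fixed continuous \(a, b : \X \to \mathbb{R}\) and a standard normal variable \(Z\), let
\begin{equation} \label{eq:G}
    G(a, b) = \E\bigl[\max (a + Z b)\bigr] - \max a.
\end{equation}
C-MOKG is the expected gain per unit cost in the maximum of the scalarized posterior mean. By the formula for the updated mean, it is
\begin{equation} \label{eq:cmokg}
    \alpha_n(q; \lam) = \frac{1}{c_q}\, G(\lam \cdot \mu_n,\; \lam \cdot b_n^q).
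\end{equation}
Let \(p\) be a distribution with a strictly positive density on \(\Lambda\). With \emph{random scalarizations}, \(q_{n+1}\) is chosen to maximize \(\alpha_n(\,\cdot\,; \lam_{n+1})\), where \(\lam_1, \lam_2, \dots\) are independent draws from \(p\). With \emph{expectation over scalarizations}, it is chosen to maximize the average of \(\alpha_n(\,\cdot\,; \lam)\) over \(\lam \sim p\). In either case, \cite{buckingham2023} permits a maximization error \(\eta_n \geq 0\) with \(\eta_n \to 0\).

\section{Consistency of C-MOKG}
\label{sec:consistency}

\subsection{A Common Form for the Two Policies}
Let \(\pi_n\) be the point mass at \(\lam_{n+1}\) for the first policy, and let \(\pi_n = p\) for the second. Then both policies satisfy
\begin{equation} \label{eq:greedy}
    A_n(q_{n+1}) \geq \sup_{q \in \T} A_n(q) - \eta_n,
    \qquad\text{where}\quad
    A_n(q) = \int_\Lambda \alpha_n(q; \lam)\, \pi_n(\mathrm{d}\lam).
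\end{equation}
All we use about the probability measures \(\pi_n\) is that, almost surely,
\begin{equation} \label{eq:cover}
    \limsup_{n \to \infty} \pi_n(U) > 0
    \quad\text{for every relatively open \(U \subset \Lambda\) containing a vertex.}
\end{equation}
For the second policy this holds because \(p(U) > 0\). For the first, the second Borel-Cantelli lemma shows that each of the countably many balls of radius \(1/j\) about a vertex almost surely contains \(\lam_n\) for infinitely many \(n\).

\subsection{Theoretical Results}
We begin with two deterministic bounds. The knowledge gradient is small when the slope \(b\) is small, and for bounded \(a\) it can only be small when \(b\) is nearly constant. We write \(z^+ = \max(z, 0)\).

\begin{lemma} \label{lem:bounds}
    For all continuous \(a, b : \X \to \mathbb{R}\),
    \[
        0 \leq \E\Bigl[\bigl(\tfrac12 Z \osc b - 2\|a\|\bigr)^+\Bigr] \leq G(a, b) \leq \|b\|.
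    \]
\end{lemma}

The next result contains the main theorem of \cite{buckingham2023}, which is its last assertion for the two policies above.

\begin{theorem}[Consistency of C-MOKG] \label{thm:consistency}
    Suppose that \eqref{eq:greedy} and \eqref{eq:cover} hold almost surely with \(\eta_n \to 0\), as they do for random scalarizations and for expectation over scalarizations. Then \(\sup_{\lam \in \Lambda} r_n(\lam) \to 0\) almost surely. Moreover, for every \(\lam \in \Lambda\),
    \[
        (\lam \cdot f)(\vect{x}_{n,\lam}^*) \to \max_{\vect{x} \in \X}\, (\lam \cdot f)(\vect{x})
    \]
    almost surely and in mean.
\end{theorem}

Here is the argument in outline. Under any policy the posterior variance converges uniformly, so its one-step decrease tends to zero. By \eqref{eq:update}, this decrease is the square of the slope of the chosen query. The upper bound in Lemma~\ref{lem:bounds} therefore sends the acquisition value of the chosen query to zero, and by \eqref{eq:greedy} the same is true of every other query. The lower bound then leaves no uncertainty about any difference \(f_m(\vect{x}) - f_m(\vect{x}')\), and these differences determine the regret. Full proofs are in Appendix~\ref{sec:proofs}.

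\section{Conclusion}
\label{sec:conclusion}

We have derived the consistency of C-MOKG from two elementary bounds on the knowledge gradient and the convergence of the posterior. The costs enter only as constant factors, and the two ways of choosing weights differ only in how \eqref{eq:cover} is checked. Like the original theorem, the result assumes a correctly specified GP with fixed hyper-parameters and gives no rate of convergence. The proof relies on linear utilities through \eqref{eq:cmokg}, so Chebyshev scalarizations would need a further argument.

\appendix

\section{Theoretical Results}
\label{sec:proofs}

This appendix proves Lemma~\ref{lem:bounds} and Theorem~\ref{thm:consistency}. Lemmas~\ref{lem:zero} and~\ref{lem:flat} are stated under the hypotheses of the theorem.

\subsection{Bounds on the Knowledge Gradient}

\begin{proof}[of Lemma~\ref{lem:bounds}]
    The upper bound follows from \(\max(a + Zb) \leq \max a + |Z|\,\|b\|\) and \(\E|Z| \leq 1\).

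    For the lower bound, let \(\vect{x}\) maximize \(a\), and choose \(\vect{u}\) so that \(\beta = b(\vect{u}) - b(\vect{x})\) satisfies \(|\beta| \geq \frac12 \osc b\). Keeping only \(\vect{x}\) and \(\vect{u}\) in the maximum gives
    \[
        \max(a + Zb) \geq a(\vect{x}) + Z b(\vect{x}) + \bigl(Z\beta + a(\vect{u}) - a(\vect{x})\bigr)^+.
    \]
    Since \(Z\) is symmetric, taking expectations yields \(G(a, b) \geq \E[(Z|\beta| - 2\|a\|)^+]\). This integrand is non-decreasing in \(|\beta|\), which proves the claim. \qed
\end{proof}

\subsection{Convergence of the Acquisition Function to Zero}

We first show that the posterior converges, however the queries are chosen.

\begin{proposition} \label{prop:uniform}
    Almost surely, \(\mu_n\) and \(k_n\) converge uniformly to continuous limits \(\mu_\infty\) and \(k_\infty\). These are versions of the conditional mean and covariance of \(f\) given \(\F_\infty\).
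\end{proposition}
\begin{proof}
    Let \(g\) be a random continuous function on a compact metric space \((S, d)\) with \(\E\|g\| < \infty\), and let \(g_n\) be a continuous version of \(s \mapsto \E_n[g(s)]\). For \(j \geq 1\), choose a finite set \(S_j \subset S\) such that the open balls of radius \(1/j\) about its points cover \(S\), and put
    \[
        w_j = \sup_{d(s, s') < 1/j} |g(s) - g(s')| \leq 2\|g\|.
    \]
    By uniform continuity and dominated convergence, \(\E[w_j] \to 0\). Almost surely, \(|g_n(s) - g_n(s')| \leq \E_n[w_j]\) whenever \(d(s, s') < 1/j\), first on a countable dense set and then everywhere by continuity. Hence
    \[
        \|g_n - g_\ell\| \leq \max_{s \in S_j} |g_n(s) - g_\ell(s)| + \E_n[w_j] + \E_\ell[w_j].
    \]
    By L\'evy's theorem, \(L = \limsup_{n, \ell \to \infty} \|g_n - g_\ell\|\) is almost surely at most \(2\E_\infty[w_j]\). Thus \(\E[L] \leq 2\E[w_j]\) for all \(j\), and \(L = 0\) almost surely. So \(g_n\) converges uniformly to a continuous limit, whose value at each \(s\) is almost surely \(\E_\infty[g(s)]\), again by L\'evy's theorem.

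    As \(\E\|f\|^2 < \infty\), this applies to \(f(t)\) on \(\T\) and to \(f(t)f(t')\) on \(\T^2\). Their conditional means are \(\mu_n(t)\) and \(k_n(t, t') + \mu_n(t)\mu_n(t')\), and the result follows. \qed
\end{proof}

The next two lemmas are deterministic. We fix an outcome in the probability-one event on which \(\mu_n\) and \(k_n\) converge uniformly and \eqref{eq:update}, \eqref{eq:greedy} and \eqref{eq:cover} hold.

\begin{lemma} \label{lem:zero}
    We have \(\sup_{q \in \T} A_n(q) \to 0\).
\end{lemma}
\begin{proof}
    Let \(c_{\min} = \min_m c_m\). Applying \eqref{eq:greedy}, then the upper bound in Lemma~\ref{lem:bounds}, and then \eqref{eq:update} with \(t = t'\), we obtain
    \begin{equation} \label{eq:key}
        \sup_{q \in \T} A_n(q) - \eta_n
        \leq A_n(q_{n+1})
        \leq \frac{\|b_n^{q_{n+1}}\|}{c_{\min}}
        \leq \frac{\|k_n - k_{n+1}\|^{1/2}}{c_{\min}}
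        \to 0.
    \end{equation}
    Since \(A_n \geq 0\) and \(\eta_n \to 0\), we are done. \qed
\end{proof}

\subsection{Convergence to Optimal Recommendations}

\begin{lemma} \label{lem:flat}
    For every \(q \in \T\) and every \(m\), the function \(\vect{x} \mapsto k_\infty((\vect{x}, m), q)\) is constant.
\end{lemma}
\begin{proof}
    Suppose that it is not. This function is the uniform limit of \(\lam \cdot k_n(\cdot, q)\) as \((\lam, n) \to (\vect{e}_m, \infty)\). So there are \(\delta > 0\), an integer \(n_0\) and a relatively open set \(U \subset \Lambda\) containing \(\vect{e}_m\) such that
    \[
        \osc\bigl(\lam \cdot k_n(\cdot, q)\bigr) \geq \delta
        \qquad\text{for all } \lam \in U \text{ and } n \geq n_0.
    \]
    The sequences \(\|\mu_n\|\) and \(s_n(q)\) converge, so both are bounded by some \(R > 0\). As \(k_n(\cdot, q) = s_n(q)\, b_n^q\), we get \(\osc(\lam \cdot b_n^q) \geq \delta / R\) for the same \(\lam\) and \(n\). Using the lower bound in Lemma~\ref{lem:bounds} on \(U\), and \(G \geq 0\) elsewhere, gives
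    \[
        A_n(q) \geq \frac{\pi_n(U)}{c_q}\; \E\biggl[\Bigl(\frac{\delta}{2R}\, Z - 2R\Bigr)^{\!+}\biggr]
        \qquad\text{for all } n \geq n_0.
    \]
    The expectation, which is over \(Z\) alone, does not depend on \(n\) and is positive because \(Z\) is unbounded above. By \eqref{eq:cover}, \(\limsup_n A_n(q) > 0\), contradicting Lemma~\ref{lem:zero}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:consistency}]
    Let \(h = f - \mu_\infty\). For \(t = (\vect{x}, m)\) and \(t' = (\vect{x}', m)\), conditioning on \(\F_\infty\) and applying Lemma~\ref{lem:flat} gives
    \[
        \E\bigl[(h(t) - h(t'))^2\bigr]
        = \E\bigl[k_\infty(t, t) - k_\infty(t', t) + k_\infty(t', t') - k_\infty(t, t')\bigr] = 0.
    \]
    So, almost surely, each \(h(\cdot, m)\) is constant on a countable dense subset of \(\X\), and hence on \(\X\) by continuity. On this event we may replace \(f\) by \(\mu_\infty\) in \eqref{eq:regret}, for all \(\lam\) at once. Replacing \(\mu_\infty\) in turn by \(\mu_n\) changes each of the two terms by at most \(\|\mu_n - \mu_\infty\|\) and makes their difference zero, by the definition of \(\vect{x}_{n,\lam}^*\). Therefore,
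    \[
        \sup_{\lam \in \Lambda} r_n(\lam) \leq 2\|\mu_n - \mu_\infty\| \to 0
        \qquad\text{almost surely.}
    \]
    Finally, \(0 \leq r_n(\lam) \leq 2\|f\|\), so \(\E[r_n(\lam)] \to 0\) by dominated convergence. \qed
\end{proof}

\begin{remark}
    The vertices in \eqref{eq:cover} can be replaced by any \(M\) linearly independent weight vectors. Indeed, the proof of Lemma~\ref{lem:flat} shows that \(\lam \cdot k_\infty(\cdot, q)\) is constant for each of them, and this property passes to linear combinations. Both policies are therefore consistent whenever the support of \(p\) spans \(\mathbb{R}^M\), and so is the policy which cycles through \(M\) linearly independent weight vectors. Also, \eqref{eq:greedy} is only needed for large \(n\), so any finite initial design is allowed.
\end{remark}

\begin{remark}
    Our \(\F_n\) contains the noisy observations, as in the main text of \cite{buckingham2023}. The appendix of that paper also lists the past noise terms among the generators of \(\F_n\). Under that convention, \(\mu_n\) and \(k_n\) are the noise-free posterior mean and covariance, and in place of \eqref{eq:update} we have \(b_n^{q_{n+1}}(t)^2 \leq k_n(t, t) - k_{n+1}(t, t)\). This is all that \eqref{eq:key} uses, so the theorem holds under either convention.
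\end{remark}

\end{document}
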